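# Paying for the Proxy Once: Bi-metric Search for Typical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bi-metric framework of Xu, Silwal and Indyk, a nearest neighbor index is built from a cheap proxy metric and searched with an expensive metric, and the two agree up to a factor $C$. The known bounds pay for this distortion at every distance scale. We ask how many queries a single expensive metric can make that costly, and we answer the question for Euclidean proxies. For every dataset in $\mathbb R^k$ and every expensive metric, costly targets are exponentially rare. As a result, the factor $C^{O(k)}$ multiplies only the *entropy deficit* of the query distribution, instead of the number of scales. On grids and on random samples, the average number of expensive calls drops from $C^{O(k)}\log n+(C/\varepsilon)^{O(k)}$ to $O(\log n/\log\log n)+(C/\varepsilon)^{O(k)}$, with an absolute constant in the first term. A lower bound shows that the dependence on the number of scales and on the deficit is optimal.

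## 1 Introduction

The bi-metric framework [XSI24] models retrieval with two dissimilarity functions. The ground-truth metric $D$ is expensive and is unavailable when the index is built. The proxy metric $d$ is cheap and satisfies $d\le D\le Cd$. Xu, Silwal and Indyk showed that a cover tree built from $d$ finds a $(1+\varepsilon)$-approximate nearest neighbor under $D$ with

$$C^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$$

calls to $D$, where $\lambda$ is the doubling dimension and $\Delta$ is the aspect ratio. The second term is the cost of a final local scan. The first is the cost of reaching the right neighborhood, and it charges for the distortion at each of the $\log\Delta$ scales.

This charge treats the proxy as misleading at every scale around the answer. However, all queries share one metric $D$, and its triangle inequality ties different places and scales together. This suggests a question:

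> *For how many queries can one ground-truth metric force the search to pay for the distortion again and again?*

**Our results** We settle this for Euclidean proxies. Let the dataset $P$ lie in $[0,\Delta)^k$, and divide this cube into $\Delta^k$ unit *cells*. The *target* of a query is its nearest neighbor under $D$. Given a distribution of queries, let $H$ be the entropy of the cell containing the target, and define the *entropy deficit*

$$h=1+k\log\Delta-H .$$

**Theorem 1.1** (Summary, see Theorem 3.2, Corollary 3.3 and Theorem 3.10). *Suppose that the points of $P$ are at least $1$ apart, and let $D$ be any metric within a factor $C\ge2$ of the Euclidean metric on $P$.*

1. *There is a randomized algorithm that stores only $P$, calls only $D(q,\cdot)$, and always returns a $(1+\varepsilon)$-approximate nearest neighbor of $q$. For every query distribution, which it need not know, its expected number of calls is*
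$$O\!\left(\frac{k\log\Delta}{\log\big(2+\frac{\log\Delta}{h}\big)}\right)+C^{O(k)}\,h+(C/\varepsilon)^{O(k)} .$$
2. *For $C\ge64$ and $8k^2\le h\le k\log\Delta/\log C$, the first two terms are optimal up to the absolute constants in the $O(\cdot)$ notation. This holds even for algorithms that also call $D$ on pairs of data points.*

If the target is uniform on a grid, then $h=1$. The distortion is then paid for once, and the rest of the search takes $O(\log n/\log\log n)$ calls. The same holds for a random sample from any bounded density, even if $D$ is chosen after the sample is seen. At the other end of the range, on Cantor-like datasets, the term $C^{\Theta(k)}\log\Delta$ of [XSI24] is necessary even on average.

Like the theoretical algorithms of [XSI24], we do not use proxy distances *from the query*. This is the relevant model when the proxy is reliable between documents but unreliable between a query and a document, a situation studied experimentally in [XC25]. The restriction matters. If $d(q,\cdot)$ were available and also accurate within $C$, the proxy would locate the right neighborhood for free, and only the last term would remain. We do not improve that term. Our constants are large, and we make no empirical claims.

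### 1.1 Related Work

**Search with a distance oracle** When $D$ itself is available at indexing time, $2^{O(\lambda)}\log n+(1/\varepsilon)^{O(\lambda)}$ calls suffice [HM06, CG06], and $2^{\Omega(\lambda)}\log n$ are needed in the worst case [KL05]. Recent work removes the aspect ratio from graph-based search [GHSV26] and trades space against the dependence on $\varepsilon$ [AMVX26]. All of these bounds are at least logarithmic in $n$.

**Distribution-sensitive search** Entropy bounds for point location [AMMW07] improve as the entropy falls, whereas ours improves as it rises. Interpolation search is sublogarithmic on the line when the keys come from a uniform or sufficiently regular distribution [PIA78, Wil85]. Our algorithm also extrapolates from numerical values, but it works in any dimension and assumes no smoothness of $D$.

**Quantitative differentiation** A Lipschitz map from $\mathbb R^k$ to a metric space is infinitesimally a seminorm almost everywhere [Kir94]. Azzam and Schul [AS14] proved that it is close to a seminorm at most locations and scales. This phenomenon drives our upper bound. We prove the version we need, which has averaged errors, allows holes in the dataset, and has error exponents independent of $k$. Its proof follows the smoothing and monotonicity idea in Bourgain's discretization theorem (see [GNS12]), and the exponential tail is a John–Nirenberg type argument. Our lower bound uses metric composition [BLMN05].

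## 2 Preliminaries

**Problem formulation:** The dataset is a set $P\subset[0,\Delta)^k$ of $n$ points, where $\Delta=2^L$ for an integer $L\ge1$. The proxy is $d(p,p')=|p-p'|$, and $B(y,r)$ denotes a closed Euclidean ball. The metric $D$ is defined on a set $X\supseteq P$. A query $q\in X$ can be accessed only through calls to $D$. We count these calls, and all computation on $P$ is free.

We write $x$ for the target, with ties broken arbitrarily. For $\varepsilon\in(0,1)$, the goal is to return $p\in P$ with $D(q,p)\le(1+\varepsilon)D(q,x)$. From now on we do not require $P$ to be separated, and we let $\nu(x)=|P\cap B(x,2)|$. If $P$ is $1$-separated, then $\nu(x)\le5^k$.

**Assumptions about metrics:** For a known $C\ge2$,

$$|p-p'|\le D(p,p')\le C|p-p'|\qquad\text{for all }p,p'\in P. \tag{1}$$

**Notation:** Logarithms are in base $2$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The letter $K$ stands for a factor $C^{O(k)}$ that may change from line to line, and $A\lesssim B$ means $A\le KB$. This notation absorbs $2^{O(k)}$ and $k^{O(1)}$. An *$r$-net* of a set is a maximal subset whose Euclidean distances are all at least $r$.

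## 3 Theoretical analysis

Suppose that, over some range of scales, $D(q,p)$ is close to $N(p-x)$ for an unknown norm $N$. A norm is nearly linear near a random direction, and its gradient there is the same at all scales. After we measure $k$ such gradients, every $k$ further calls give a linear system whose solution locates $x$ much more precisely. We call this a *jump*. When a jump fails, we cross the same scales with nets, as in [XSI24]. The analysis shows that failures are rare for almost all targets, whatever $D$ is.

### 3.1 Upper bound

#### 3.1.1 Preliminaries for the upper bound

Let $c\in P$ and $R=D(q,c)>0$. A *halving step* evaluates $D(q,\cdot)$ on an $R/(4C)$-net of $P\cap B(c,2R)$. It *succeeds* if some net point has value at most $R/2$, and that point then replaces $c$.

**Lemma 3.1.** *A halving step makes at most $K$ calls. If it fails, the best point of an $\varepsilon R/(4C)$-net of $P\cap B(c,2R)$ is a valid answer. This net has $(C/\varepsilon)^{O(k)}$ points.*

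*Proof.* The sizes follow by comparing volumes. Since $|x-c|\le D(x,c)\le2R$, the first net has a point of value at most $D(q,x)+R/4$. Failure therefore implies $D(q,x)>R/4$. The second net has a point of value at most $D(q,x)+\varepsilon R/4$. ∎

Let $s_0=\lceil a_0k\log C\rceil$, where $a_0$ is a large absolute constant. The finitely many factors $K$ that occur in the lemmas of this subsection depend on neither $s$ nor $a_0$. We choose $a_0$ so that each of them satisfies $Ks\le 2^s$ for all $s\ge s_0$. For an integer $s\ge s_0$, put

$$\eta=2^{-s},\qquad M=\eta^{-36},\qquad r_b=\Delta\,\eta^{kb-1}\quad(b\in\mathbb Z).$$

Let $b^*\le L/(ks)+2$ be the least $b$ with $r_b\le1$. For $y\in\mathbb R^k$, let $[y]$ be a Euclidean nearest point of $P$, and let $f(y)=D(q,[y])$. One evaluation of $f$ is one call. The standard basis is $e_1,\dots,e_k$.

**Algorithm 1: Jump$(c,b)$.** Let $t_j=\eta^{j-4}r_b$ for $0\le j<k$.

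1. For $i=1,\dots,k$, choose a unit vector $u_i$ orthogonal to $w_1,\dots,w_{i-1}$, and draw $v_i$ uniformly from $B(u_i,\frac1{8C})$. Define $w_i\in\mathbb R^k$ by
$$\langle w_i,e_l\rangle=\frac{f(c+t_0(v_i+\eta^8e_l))-f(c+t_0v_i)}{\eta^8t_0}\qquad(1\le l\le k).$$
2. If the $w_i$ are linearly dependent, return $c$. Otherwise set $c_0=c$.
3. For $j=0,\dots,k-1$, draw $z_{1j},\dots,z_{kj}$ independently and uniformly from $B(0,\eta^4)$. Put $y_{ij}=c_j+t_j(v_i+z_{ij})$, and let $c_{j+1}\in\mathbb R^k$ solve
$$\langle w_i,\;y_{ij}-c_{j+1}\rangle=f(y_{ij})\qquad(1\le i\le k).$$
4. Evaluate $f(c_k)$ and return $[c_k]$.

A jump makes at most $k(k+1)+k^2+1\le4k^2$ calls.

**Algorithm 2: Descend$(s)$.** Start from any $c\in P$. For *stages* $b=0,1,\dots$:

1. While $D(q,c)>r_b/2$, perform a halving step. If one fails, scan the finer net of Lemma 3.1 and return its best point.
2. If $b=b^*$, scan $P\cap B(c,1)$ and return its best point.
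3. Replace $c$ by Jump$(c,b)$ if that point is closer to $q$.

After line 1 we have $|c-x|\le 2D(q,c)\le r_b$. Hence the scan in line 2 finds a nearest neighbor with at most $\nu(x)$ calls, and the output is always valid. We refer to the calls outside the final scan as *descent calls*.

**Algorithm 3: Search.** Put $s_i=2^is_0$ and $B_i=24kL/s_i$. For each $i\ge1$ with $2^{40s_i}\le L$, in decreasing order, run Descend$(s_i)$, and abort it if it needs more than $B_i$ descent calls. Return the first answer obtained. If there is none, run Descend$(s_0)$ to completion. The runs use independent randomness.

#### 3.1.2 The main theorem

**Theorem 3.2.** *For every $P$, every $D$ satisfying (1), and every $h\ge1$, there is a set $\mathcal E_h$ of at most $2^{-h}\Delta^k$ cells with the following property. On every query whose target $x$ lies outside these cells, the expected number of calls made by Algorithm 3 is at most*

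$$O\!\left(\frac{kL}{\log(2+L/h)}\right)+C^{O(k)}h+(C/\varepsilon)^{O(k)}+\nu(x). \tag{2}$$

**Corollary 3.3.** *For a random query whose distribution has entropy deficit $h$, the expected number of calls is at most (2), with $\mathbb E\,\nu(x)$ in place of $\nu(x)$.*

To prove these statements, we first extend $D$ from $P$ to $\mathbb R^k$. For $a\in P$, let $\phi_a(y)=\min_{p\in P}\,(D(a,p)+C|p-y|)$. This function is $C$-Lipschitz and equals $D(a,\cdot)$ on $P$. Define

$$F(y)=\big(y,(\phi_a(y))_{a\in P}\big),\qquad\text{with the norm }\|(y,z)\|=\max(|y|,\|z\|_\infty).$$

Then $F$ is $C$-Lipschitz, and $\|F(p)-F(p')\|=D(p,p')$ on $P$. Write

$$\rho_t(y,v)=\|F(y+tv)-F(y)\|/t.$$

A norm $N$ on $\mathbb R^k$ is *admissible* if $|v|\le N(v)\le C|v|$ for all $v$.

**Definition 3.4** (Flatness). Let $t_0,\dots,t_{k-1}$ be the scales of Jump$(\cdot,b)$, and let $v$ be uniform in $B(0,3)$. Set

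$$G_b(y)=\inf_{N\text{ admissible}}\ \sum_{j=0}^{k-1}\mathbb E_v\left[\,|\rho_{t_j}(y,v)-N(v)|+\frac{C\operatorname{dist}(y+t_jv,P)}{t_j}\right].$$

A point $x\in P$ is *flat at stage $b$* if $G_b(x)<\eta^{16}$.

We first show that jumps succeed at flat targets.

**Lemma 3.5.** *Suppose that $x$ is flat at stage $b$, that $|c-x|\le r_b$, and that $D(q,x)\le\eta^{k+11}r_b$. With probability at least $1-\eta$, Jump$(c,b)$ returns a point $c'$ with $D(q,c')\le r_{b+1}/2$.*

*Proof.* Let $N$ witness flatness, and put $\mathrm{err}_j(v)=|f(x+t_jv)/t_j-N(v)|$. For every $y$,

$$\big|f(y)-\|F(y)-F(x)\|\big|\le D(q,x)+C\operatorname{dist}(y,P).$$

Also $D(q,x)\le\eta^{16}t_j$. Therefore

$$\operatorname{avg}_{v\in B(0,3)}\mathrm{err}_j(v)\le2\eta^{16}. \tag{3}$$

*Convexity.* The norm $N$ is differentiable at almost every $v$, and there $\langle\nabla N(v),v\rangle=N(v)$. For $|\theta|\le1$, let

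$$\beta(v,\theta)=N(v+\theta)-N(v)-\langle\nabla N(v),\theta\rangle=N(v+\theta)-\langle\nabla N(v),v+\theta\rangle .$$

Put $U(v)=N(v+\theta)-N(v)$, so that $|U|\le C|\theta|$. Convexity gives $0\le\beta(v,\theta)\le U(v)-U(v-\theta)$. The symmetric difference of $B(0,2)$ and its translate by $\theta$ has relative volume at most $k|\theta|$. Hence

$$\operatorname{avg}_{v\in B(0,2)}\beta(v,\theta)\le Ck|\theta|^2. \tag{4}$$

*The gradients.* Let $\bar v_i=v_i+(c-x)/t_0$ and $g_i=\nabla N(\bar v_i)$. Given the earlier choices, $\bar v_i$ is uniform in a ball of radius $1/(8C)$ inside $B(0,2)$. Its law is thus at most $K$ times the uniform law on $B(0,2)$. We have

$$|\langle w_i-g_i,e_l\rangle|\le\eta^{-8}\big(\mathrm{err}_0(\bar v_i+\eta^8e_l)+\mathrm{err}_0(\bar v_i)+\beta(\bar v_i,\eta^8e_l)\big).$$

By (3) and (4), $\mathbb E|w_i-g_i|\lesssim\eta^8$.

*The equations.* Let $\mathcal A_j$ be the event that $c_j$ is defined and $|c_j-x|\le\eta^jr_b$. Write $y_{ij}-x=t_j(\bar v_i+\theta_{ij})$, where

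$$\theta_{ij}=(c_j-x)/t_j-(c-x)/t_0+z_{ij}.$$

On $\mathcal A_j$, given everything before round $j$, the vector $\theta_{ij}$ is uniform in a ball of radius $\eta^4$ inside $B(0,3\eta^4)$. So the law of $(\bar v_i,\theta_{ij})$, restricted to $\mathcal A_j$, is at most $K$ times the uniform law on $B(0,2)\times B(0,3\eta^4)$.

Define $\mathrm{res}_{ij}=|f(y_{ij})-\langle w_i,y_{ij}-x\rangle|/t_j$ on $\mathcal A_j$, and $\mathrm{res}_{ij}=0$ otherwise. On $\mathcal A_j$,

$$\mathrm{res}_{ij}\le\mathrm{err}_j(\bar v_i+\theta_{ij})+\beta(\bar v_i,\theta_{ij})+3|w_i-g_i|.$$

Thus $\mathbb E\,\mathrm{res}_{ij}\lesssim\eta^8$. By Markov's inequality, with probability at least $1-K\eta^2\ge1-\eta$, all the quantities $|w_i-g_i|$ and $\mathrm{res}_{ij}$ are at most $\eta^6$. Assume this from now on.

*Solving the system.* We have $|g_i|\le C$ and $|\bar v_i-u_i|\le1/(6C)$. Therefore

$$\langle w_i,u_i\rangle\ge N(\bar v_i)-\tfrac16-\eta^6\ge\tfrac12 .$$

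The matrix $(\langle w_i,u_{i'}\rangle)$ is lower triangular, with diagonal entries at least $1/2$ and all entries at most $2C$ in absolute value. Hence the $u_i$ form a basis, and so do the $w_i$. Expanding $y$ in the $u_i$ and using forward substitution gives

$$|y|\le(1+4C)^k\max_i|\langle w_i,y\rangle|\qquad\text{for all }y\in\mathbb R^k.$$

The event $\mathcal A_0$ holds. If $\mathcal A_j$ holds, then $|\langle w_i,c_{j+1}-x\rangle|=t_j\,\mathrm{res}_{ij}\le\eta^{j+2}r_b$ for all $i$, so $|c_{j+1}-x|\le\eta^{j+1}r_b/(8C)$. By induction, $|c_k-x|\le r_{b+1}/(8C)$. Since $x\in P$, we have $|[c_k]-x|\le2|c_k-x|$. It follows that $D(q,[c_k])\le D(q,x)+r_{b+1}/4\le r_{b+1}/2$. ∎

Next we show that, inside any cube, $G_b$ is small at most stages. Let $\chi_r(y)$ be the indicator of $\operatorname{dist}(y,P)\le r$.

**Lemma 3.6.** *If $a$ is an integer and $y$ is uniform in a cube of side $r_{a+23}$, then*

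$$\sum_{b=a+81}^{a+M}\mathbb E\big[\chi_{r_{b+22}}(y)\,G_b(y)\big]\lesssim\eta^{18}M .$$

*Proof.* Let $F_r(y)$ be the average of $F$ over $y+[0,r]^k$. Its differential $A_r(y)$ is the average of the differential of $F$ over the same cube. Consequently

$$\|F_r(y)-F(y)\|\lesssim r,\qquad \|A_r(y)-A_r(y')\|_{\rm op}\lesssim|y-y'|/r. \tag{5}$$

Put $N_r(y,v)=\|A_r(y)v\|$. This is an admissible norm in $v$, because $F$ is $C$-Lipschitz and its first component is the identity. With $v$ uniform in $B(0,3)$ and independent of $y$, define two potentials:

$$\Psi(r)=\mathbb E\,N_r(y,v)^2\in[0,9C^2],\qquad\Phi(r)=\mathbb E\,\chi_r(y)\in[0,1].$$

Fix $b\ge a+81$, and set $\gamma=\eta^{18}$, $\tau=r_{b+22}$ and $T=r_{b-22}$. Every scale $t=t_j$ of stage $b$ satisfies $\tau/\gamma\le t\le\gamma T$, and the cube has side at least $T/\gamma^2$. We will repeatedly *shift* $y$ by a vector of length $\lesssim T$ that is independent of $y$. A shift changes the expectation of any quantity bounded by $K$ by at most $K\gamma^2$.

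*Comparing two scales.* Let $z$ be uniform in $\tau\mathbb Z^k\cap[0,T)^k$, independently of $y$ and $v$. Since $T/\tau$ is an integer, $A_T(y)=\mathbb E_zA_\tau(y+z)$. Hence $N_T(y,v)\le\mathbb E_zN_\tau(y+z,v)$.

For any random variable $W$ and any $0\le\mu\le\mathbb EW$, we have $\mathbb E(W-\mu)^2\le\mathbb EW^2-\mu^2$. Applying this for each $(y,v)$ and then shifting, we get

$$\omega_b^2:=\mathbb E\big(N_\tau(y+z,v)-N_T(y,v)\big)^2\le\Psi(\tau)-\Psi(T)+K\gamma^2. \tag{6}$$

*Distances are close to a norm.* Write $N=N_T(y-z,v)$ and $\rho=\rho_t(y,v)$. By (5) and the fundamental theorem of calculus,

$$\rho\le\frac1t\int_0^tN_\tau(y+\xi v,v)\,d\xi+K\gamma.$$

For each $\xi\in[0,t]$, a shift by $\xi v-z$ gives

$$\mathbb E\,|N_\tau(y+\xi v,v)-N_T(y+\xi v-z,v)|\le\omega_b+K\gamma^2.$$

By (5), $|N_T(y+\xi v-z,v)-N|\lesssim\gamma$. Together these give $\mathbb E(\rho-N)_+\le\omega_b+K\gamma$.

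In the other direction, (5) and the triangle inequality give

$$N_T(y,v)\le\frac{\|F_T(y+tv)-F_T(y)\|}{t}+K\gamma\le\operatorname{avg}_{z'\in[0,T]^k}\rho_t(y+z',v)+K\gamma.$$

After shifting, $\mathbb E(N-\rho)\le K\gamma$. Therefore

$$\mathbb E|\rho-N|=2\,\mathbb E(\rho-N)_++\mathbb E(N-\rho)\le2\omega_b+K\gamma. \tag{7}$$

*Holes are rare.* If $\chi_\tau(y)=1$, then $\operatorname{dist}(y+tv,P)\le4t\le T$. If also $\chi_\tau(y+tv)=1$, this distance is at most $\gamma t$. So

$$\chi_\tau(y)\operatorname{dist}(y+tv,P)/t\le\gamma+4\big(\chi_T(y+tv)-\chi_\tau(y+tv)\big).$$

After a shift, the right side has expectation at most $4(\Phi(T)-\Phi(\tau))+K\gamma$.

*Summing.* Use the norm $N_T(y-z,\cdot)$ in Definition 3.4 and average over $z$. With (7), this gives

$$\mathbb E[\chi_\tau(y) G_b(y)]\lesssim\omega_b+\Phi(r_{b-22})-\Phi(r_{b+22})+\gamma.$$

Summed over $b$, the differences of $\Phi$ telescope to at most $44$. Likewise, (6) gives $\sum_b\omega_b^2\le44\cdot9C^2+KM\gamma^2\lesssim1$, because $M=\gamma^{-2}$. By Cauchy–Schwarz, $\sum_b\omega_b\lesssim\sqrt M=\gamma M$. ∎

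Since Lemma 3.6 holds in every cube, it can be iterated to give an exponential tail.

**Lemma 3.7.** *Let $h\ge1$. Outside a set of at most $2^{-h}\Delta^k$ cells, every data point is flat at all but $2\eta b^*+3Mh$ of the stages $0\le b<b^*$.*

*Proof.* At most $23$ of these stages have $r_{b+23}<1$, and we count them as non-flat. For every other stage $b$, *mark* each dyadic subcube of $[0,\Delta)^k$ of side $r_{b+23}$ that contains a data point which is not flat at stage $b$. Marked cubes are unions of cells.

A point $y$ of a marked cube is within $\sqrt k\,r_{b+23}\le r_{b+22}\le\eta^{18}t_{k-1}$ of that data point. The function $G_b$ is $(3Ck/t_{k-1})$-Lipschitz. Hence $\chi_{r_{b+22}}(y)G_b(y)\ge\eta^{16}/2$.

Let $y$ be uniform in $[0,\Delta)^k$, and let $g=\lceil b^*/M\rceil$. For $0\le i<g$, let $Z_i$ be the fraction of the integers $b\in[iM,(i+1)M)$ for which $y$ lies in a cube marked at stage $b$. Put $a=iM-1$. The dyadic cube $Q$ of side $r_{a+23}$ containing $y$ determines $Z_0,\dots,Z_{i-1}$. By Lemma 3.6 and Markov's inequality,

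$$\mathbb E[Z_i\mid Q]\le80/M+K\eta^2\le\eta .$$

Since $2^z\le1+z$ on $[0,1]$, it follows that $\mathbb E\,2^{\sum_iZ_i}\le(1+\eta)^g\le2^{2\eta g}$. So $\sum_iZ_i\le2\eta g+h$ on all but a $2^{-h}$ fraction of the cells. A data point in any remaining cell has at most $M(2\eta g+h)+23\le2\eta b^*+3Mh$ non-flat stages. ∎

**Lemma 3.8.** *If the target lies outside the cells excluded by Lemma 3.7, then Descend$(s)$ makes at most $5kL/s+2^{38s}h$ descent calls in expectation.*

*Proof.* Stage $0$ has at most one halving step. Indeed, if $D(q,c)>r_0/2\ge2C\sqrt k\Delta$, then every data point has value above $D(q,c)/2$, so the step fails.

Stage $b+1$ has no halving steps if the jump of stage $b$ reaches value at most $r_{b+1}/2$. Otherwise it has at most $ks$.

A jump at stage $b$ is run only when $D(q,x)\le r_b/2$. So at most $12$ jumps violate the hypothesis $D(q,x)\le\eta^{k+11}r_b$ of Lemma 3.5. By Lemmas 3.5 and 3.7, the expected number of unsuccessful jumps is at most $3\eta b^*+3Mh+12$. The expected number of descent calls is therefore at most

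$$1+4k^2b^*+K\big(1+ks(3\eta b^*+3Mh+12)\big)\le5k^2b^*+2^{37s}h\le5kL/s+2^{38s}h. \qquad∎$$

*Proof of Theorem 3.2.* Only one final scan takes place, and it costs at most $(C/\varepsilon)^{O(k)}+\nu(x)$. It remains to bound the descent calls.

Suppose first that $L/h<2^{40s_0}$. The budgets sum to $O(L)$, and Descend$(s_0)$ makes at most $C^{O(k)}L$ descent calls even if every jump fails. The total is at most $C^{O(k)}h$, so we may take $\mathcal E_h=\emptyset$.

Otherwise, let $i^*\ge0$ be the largest index with $2^{40s_{i^*}}\le L/h$. For each $i\le i^*$, apply Lemma 3.8 with $s_i$ and

$$h_i=L\,2^{-39s_i}\ge2^{s_i}h\ge h+i+1.$$

Let $\mathcal E_h$ be the union of the excluded sets. It has at most $\sum_i2^{-h_i}\Delta^k\le2^{-h}\Delta^k$ cells.

For a target outside $\mathcal E_h$, run $i\le i^*$ has expected cost at most $5kL/s_i+L2^{-s_i}\le B_i/4$. It is therefore aborted with probability at most $1/4$, and reached with probability at most $4^{i-i^*}$. Since $B_i=2^{i^*-i}B_{i^*}$, these runs cost at most $2B_{i^*}$ in expectation. The runs with $i>i^*$ cost at most $B_{i^*}$ in total. Finally, $2^{80s_{i^*}}>L/h\ge2$, so $B_{i^*}=O(kL/\log(2+L/h))$. ∎

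*Proof of Corollary 3.3.* For each cell, let $\kappa$ be the least integer $j\ge1$ such that the cell is not in $\mathcal E_j$. It exists because $\mathcal E_j$ is empty for $j>kL$. For a uniformly random cell, $\Pr[\kappa=j]\le2^{1-j}$, so the uniform average of $2^{\kappa/2}$ is below $8$.

The law of the target's cell has relative entropy $kL-H=h-1$ with respect to the uniform law. Under that law, the Gibbs variational inequality gives $\mathbb E[\kappa/2]\le(h-1)+3$. Hence $\mathbb E\kappa\le6h$.

Apply Theorem 3.2 to each query with its own value of $\kappa$. By concavity of $u\mapsto\log(2+u)$,

$$\frac1{\log(2+L/\kappa)}\le\frac{1+\kappa/h}{\log(2+L/h)}. \tag{8}$$

Taking expectations completes the proof. ∎

**Random samples** Draw $n$ points independently from a density on $[0,1)^k$ bounded by a constant. Scale by the power of two $\Delta$ with $n\le\Delta^k<2^kn$. Let $D$ depend arbitrarily on the sample, and let the target be uniform in $P$.

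Then $\mathbb E\,\nu(x)=2^{O(k)}$, and the target's cell holds $O(1)$ points in expectation. By Jensen's inequality, the expected deficit is $O(k)$. Corollary 3.3 and (8) give $O(\log n/\log\log n)+(C/\varepsilon)^{O(k)}$ expected calls. (When $\log n<k^4$, the first term of (2) is absorbed into $C^{O(k)}$.)

### 3.2 Lower bound

#### 3.2.1 Preliminaries for the lower bound

Here the query is a hidden data point, $q=x$, so the only valid answer is $x$. An algorithm may call $D(q,p)$ or $D(p,p')$ for data points $p,p'$ that it *names*. A *move* is a call or the final output, and it names at most two points.

**Definition 3.9** (Hardness). A random metric on a finite set $S$ is *$T$-hard* if, for an independent uniform target $x\in S$, every algorithm names $x$ in its first $T$ moves with probability at most $1/2$.

For real $m\ge2$, let $S_m$ be a $1$-net of $B(0,m)\subset\mathbb R^k$. Comparing volumes gives $|S_m|\ge m^k$.

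The metric on $S_m$ in which all nonzero distances equal $2m$ is $\lfloor|S_m|/4\rfloor$-hard. Indeed, its answers do not depend on $x$ until $x$ is named.

#### 3.2.2 The main theorem

**Theorem 3.10.** *Let $C\ge64$ and $8k^2\le h\le kL/\log C$. There is a $1$-separated set $P\subset[0,\Delta)^k$ on which the uniform distribution has entropy deficit at most $h$, and for which the following holds. Suppose that a randomized algorithm finds every query $q\in P$ with probability at least $2/3$, under every $D$ satisfying (1). Then for some such $D$, its expected number of calls on a uniform $q\in P$ is*

$$\Omega\!\left(\frac{kL}{\log(2+L/h)}+C^{k/3}h\right).$$

A call returns a real number, which could in principle identify the target at once. To limit what it reveals, we make the triangle inequalities slightly strict and fill the slack with noise at every scale.

**Lemma 3.11.** *Let $J=\lceil\log(4m)\rceil$ and $\Lambda=384\,kJ^4\,25^k$. There is a $\lfloor k\log m/\log\Lambda\rfloor$-hard random metric $D'$ on $S_m$ that always satisfies $|y-y'|\le D'(y,y')\le4|y-y'|$.*

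*Proof.* *Construction.* Let $\varphi(0)=0$, and let $\varphi(t)=t(3-\frac{\log t}J)$ for $t\in[1,4m]$. This function is increasing, and $2t\le\varphi(t)\le3t$. For $1\le a\le a'\le2m$,

$$\varphi(a)+\varphi(a')-\varphi(a+a')\ge\frac aJ\log\frac{a+a'}{a}\ge\frac aJ. \tag{9}$$

On unordered pairs from $S_m$, including the *diagonal* pairs $\{y,y\}$, use the metric

$$\sigma(\{y,z\},\{y',z'\})=\min\big(\max(|y-y'|,|z-z'|),\ \max(|y-z'|,|z-y'|)\big).$$

For each of the $J$ integers $j\in[-2,J-3]$, take a maximal $2^j$-separated set of pairs. For each pair $\pi_0$ in it, form the bump function

$$\psi(\pi)=(2^{j+1}-\sigma(\pi,\pi_0))_+ .$$

Keep only the bumps that vanish on all diagonal pairs. By a volume bound in $\mathbb R^{2k}$, at most $5^{2k}$ bumps of each scale are nonzero at any pair.

Let $\zeta=1/(4J^225^k)$ and $Z=\zeta\sum_\psi\xi_\psi\psi$, where the $\xi_\psi$ are independent and uniform in $[0,1]$. Then $Z\ge0$, it vanishes on the diagonal, and its Lipschitz constant is at most $2\cdot25^kJ\zeta=1/(2J)$. Define

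$$D'(y,y')=\varphi(|y-y'|)+Z(\{y,y'\}).$$

The two-sided bound in the lemma is immediate. For the triangle inequality, take distinct $y,y',y''$ and assume by symmetry that $a=|y-y'|\le a'=|y'-y''|$. By (9),

$$D'(y,y'')\le\varphi(a+a')+Z(\{y',y''\})+\tfrac a{2J}\le D'(y,y')+D'(y',y'').$$

So $D'$ is a metric. Its triangle inequality gives $|D'(\pi)-D'(\pi')|\le8\sigma(\pi,\pi')$.

*One answer.* We may assume that the algorithm is deterministic, is defined on all sequences of real answers, never repeats a call, and never asks for the distance from a point to itself.

Fix $x$. Consider a call such that neither it nor any earlier call names $x$. Let $\pi$ be its pair, with $q$ read as $x$. This pair is new and is not diagonal. Let $\varrho\in[1,2m]$ be its $\sigma$-distance from the set of earlier pairs and diagonal pairs. Choose $j\in[-2,J-3]$ with $2^j\le\varrho/3<2^{j+1}$. The answer has two properties.

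- It lies within $8\varrho<48\cdot2^j$ of an earlier answer or of $0$.
- Its conditional density, given $x$ and the earlier answers, is at most $1/(\zeta2^j)$.

To see the second property, take a bump $\psi$ of scale $j$ centered within $2^j$ of $\pi$. It is at least $2^j$ at $\pi$, and it vanishes on all earlier pairs and all diagonal pairs. In particular, it was kept. Changing $\xi_\psi$ does not change the earlier transcript. So, given that transcript, $\xi_\psi$ is still uniform and independent of the other coefficients.

*A reference process.* Let $T=\lfloor k\log m/\log\Lambda\rfloor\le kJ$. Consider answers generated without any target, as follows. Choose a center uniformly from the list consisting of $0$ and the earlier answers. Choose $j$ uniformly from its $J$ values. Answer uniformly within $48\cdot2^j$ of the center.

For the first $T$ calls, the reference density on each such interval is at least $1/(96\cdot2^jJT)$. As long as $x$ has not been named, the true conditional density is therefore at most $96JT/\zeta\le\Lambda$ times the reference density. For $0\le i<T$, this gives

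$$\Pr[\text{move }i+1\text{ is the first to name }x\mid x]\le\Lambda^i\,\Pr\nolimits_{\rm ref}[\text{move }i+1\text{ names }x].$$

The reference probabilities sum over $x$ to at most $2$. So the target is named in the first $T$ moves with probability at most

$$\sum_{i<T}\frac{2\Lambda^i}{|S_m|}\le\frac{\Lambda^T}{2m^k}\le\frac12. \qquad∎$$

*Proof of Theorem 3.10.* *The dataset.* Let $\ell=\lfloor h/(8k^2)\rfloor\ge h/(16k^2)$, and define $m$ by $(8Cm)^\ell=\Delta/\sqrt k$. Since $L\ge8k\ell\log C$, we have $L/2\le\ell\log m\le L$ and $m\ge2$.

We use $2\ell$ independent levels, each with a metric $D_i$ on a set $S_{m_i}$.

- For $i\le\ell$, let $m_i=C/8$, and let all nonzero distances equal $2m_i$. This level is $T_i$-hard for an integer $T_i\ge C^{k/2}/8\ge1$.
- For $i>\ell$, let $m_i=m$, and use Lemma 3.11. This level is $T_i$-hard with $T_i=\lfloor k\log m/\log\Lambda\rfloor$.

In both cases, $|y-y'|\le D_i(y,y')\le\frac C4|y-y'|$ and $D_i\le8m_i$.

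Set $W_{2\ell}=\sqrt k$ and $W_{i-1}=8m_iW_i$, so that $W_0=\Delta$. Let $P$ consist of all sums $p=\sum_{i=1}^{2\ell}W_ip_i$ with $p_i\in S_{m_i}$. The terms after level $i$ have total length at most $\sum_{i'>i}W_{i'-1}/8\le W_i/7$. In particular $P\subset B(0,\Delta/7)$, and we translate it into $[0,\Delta)^k$. If $p$ and $p'$ first differ at level $i$, then

$$\tfrac57W_i|p_i-p_i'|\le|p-p'|\le\tfrac97W_i|p_i-p_i'|. \tag{10}$$

For $i=2\ell$, the distance is exactly $W_i|p_i-p'_i|$. So distinct points are at least $\sqrt k$ apart, and they lie in distinct cells. Also $\log n\ge k\sum_i\log m_i=kL-\frac k2\log k-6k\ell$. The deficit is therefore at most $1+\frac k2\log k+6k\ell\le8k^2\ell\le h$.

*The metric.* If $p$ and $p'$ first differ at level $i$, set $D(p,p')=2W_iD_i(p_i,p'_i)$. Then (10) implies (1).

To check the triangle inequality for three distinct points, consider the first level $i$ at which they do not all agree. If all three differ there, the inequality is inherited from $D_i$. Otherwise two of them agree there. These two are at the same distance, at least $2W_i$, from the third. They first differ at some level $i'>i$, so their own distance is at most $2W_{i'}\cdot8m_{i'}\le2W_i$. The inequality holds in this case too.

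*Adding up the levels.* Let $x$ be uniform in $P$. The *level* of a call is the first level at which its two arguments differ, with $q$ read as $x$.

Fix $i$. We simulate the algorithm in the game of Definition 3.9 for $D_i$, drawing the metrics and target coordinates of all other levels ourselves. We can answer a call unaided if its arguments differ before level $i$, or if both are named points that agree through level $i$. For any other call, we call $D_i$ on the $i$-th coordinates. Either that move names $x_i$, and we stop, or the original call has level $i$ and we obtain its answer. At the end we output the $i$-th coordinate of the algorithm's output.

The simulation names $x_i$ with probability at least $2/3$. It does so in its first $T_i$ moves with probability at most $1/2$. Hence, with probability at least $1/6$, the algorithm makes at least $T_i$ calls of level $i$. Its expected total number of calls is at least

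$$\frac16\sum_iT_i=\Omega\!\left(\ell\,C^{k/2}+\frac{k\ell\log m}{\log\Lambda}\right),$$

where the first $\ell$ levels absorb the rounding in the others.

Since $C^{k/6}\ge2^k\ge k^2/2$, the first term is $\Omega(C^{k/3}h)$. Since $\log m\le16k^2L/h$, we have $\log\Lambda=O(k+\log(2+L/h))$. If $\log(2+L/h)\ge k$, the second term is $\Omega(kL/\log(2+L/h))$. Otherwise $kL\le4^kh\le C^{k/3}h$, and the first term alone gives the claim. The bound holds on average over $D$, so it holds for some fixed $D$. ∎

## References

[AMMW07] S. Arya, T. Malamatos, D. M. Mount, K. C. Wong. Optimal expected-case planar point location. *SIAM J. Comput.*, 2007.

[AMVX26] S. Arya, D. M. Mount, A. Vigneron, J. Xia. Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466, 2026.

[AS14] J. Azzam, R. Schul. A quantitative metric differentiation theorem. *Proc. Amer. Math. Soc.*, 2014.

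[BLMN05] Y. Bartal, N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Ann. of Math.*, 2005.

[CG06] R. Cole, L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. *STOC*, 2006.

[GHSV26] J. Giliberti, S. Har-Peled, J. Sauer, A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.

[GNS12] O. Giladi, A. Naor, G. Schechtman. Bourgain's discretization theorem. *Ann. Fac. Sci. Toulouse Math.*, 2012.

[HM06] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

[Kir94] B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. Amer. Math. Soc.*, 1994.

[KL05] R. Krauthgamer, J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoret. Comput. Sci.*, 2005.

[PIA78] Y. Perl, A. Itai, H. Avni. Interpolation search: a log log N search. *Commun. ACM*, 1978.

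[Wil85] D. E. Willard. Searching unindexed and nonuniformly generated files in log log N time. *SIAM J. Comput.*, 1985.

[XC25] H. Xu, T. Chen. Beyond sequential reranking: reranker-guided search improves reasoning intensive retrieval. arXiv:2509.07163, 2025.

[XSI24] H. Xu, S. Silwal, P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.
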